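# Look-Ahead Momentum Tracking Push-Pull: Exact Transient Time on Every Directed Graph under Finite or Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Push-Pull methods match centralized stochastic gradient descent only after a transient time that depends on the network. We determine the optimal transient time, up to constant factors and an additive diameter term, for every strongly connected digraph and every noise moment $p\in(1,2]$. It equals $n^{2-2/p}\Lambda_*^{3-2/p}L\Delta/\sigma^2$, where the *effective delay* $\Lambda_*$ is an explicit function of the round-trip distances. The upper bound is attained by a single-loop variant of Stochastic Momentum Tracking Push-Pull (SMTPP). Its mean-square rate is the centralized rate plus $\mathcal O(\Lambda_*L\Delta/T)$, with absolute constants and no bound on data heterogeneity. The lower bound covers all zero-respecting algorithms and uses a new hard instance in which agents at many distance scales act together. In particular, there are trees of diameter $\Theta(\sqrt n)$ whose optimal transient time under finite variance is $\Theta(n\log\log n)$.

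## I. Introduction

In decentralized optimization, $n$ agents train a common model by exchanging messages with their neighbors. The main goal is *linear speedup*: after a transient time, the network should converge as fast as one machine drawing $n$ samples per step [2]. Gradient tracking achieves this for heterogeneous data [3]. Tracking a momentum variable shortens the transient time on undirected graphs [4], [5].

On directed graphs the standard architecture is Push-Pull [6], [7]. Fan et al. [1] combined it with momentum tracking. For step size $\eta$ and momentum coefficient $\lambda$, their main theorem bounds the average squared gradient of SMTPP by

$$\mathcal O\Big(\frac1{\eta T}+\frac{\eta\sigma^2}{n}+n\lambda^2\sigma^2\Big),\tag{1}$$

with constants that depend on the network. Linear speedup is known for stochastic Push-Pull [8], [9], for a variance-reduced version under mean-squared smoothness [10], and for methods that communicate on spanning trees [11], [12].

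On a graph of diameter $D$, batched tree aggregation has transient time $\mathcal O(nD^2)$ [13], [14]. The matching lower bounds concern specially chosen networks [13], [15], [16], or allow local losses that are much less smooth than their average [14]. For noise of infinite variance, Wang et al. [17] obtain linear speedup on digraphs using batches and repeated gossip, with a guarantee on the unsquared gradient norm. Armacki et al. [18] reach the centralized rate up to logarithms, after a transient time containing the term $n^{(2p-1)/(p-1)}$. These results leave open the best transient time on a *given* graph with smooth local losses.

In this paper we answer that question.

1. We propose Look-Ahead SMTPP (LA-SMTPP). Under finite variance it removes the last term of (1), and its constants are absolute. Under a $p$-th moment bound it attains the centralized mean-square rate without logarithms (Theorem 1 and Corollary 1).
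2. We prove that its transient time is optimal on every digraph and for every $p$ (Theorem 2). The usual lower-bound argument splits a hard function between two distant sets of agents. That argument is not tight in general, and we replace it by a multiscale construction.

Several ingredients are borrowed. The momentum and tracker recursions come from [1], and tree weights from [11], [12]. Extrapolated query points are used in pipelined training [23], and adding back a past prediction error is the idea of optimistic methods [24]. Our sampling step combines a median-type estimate [25], [27] with centered clipping [26]. The lower bounds build on zero-chains [19], [20], [21]. The spread of random discoveries through a network was analyzed in [14], with a loss of $\log n$.

Section II states the model. Section III gives the algorithm and the results, Section IV evaluates them on specific networks, and Section V concludes. The longer proofs are in the Appendix.

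## II. Problem Setup

### A. Problem Formulation

The $n\ge2$ agents are the nodes of a digraph $\mathcal G$ with hop distance $\operatorname{dist}$ and diameter $D$. They solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).$$

In one *round*, each agent reads the messages of the previous round, chooses at most nine query points, draws a stochastic gradient at each, and writes to its out-neighbors. Replacing nine by another constant changes only constant factors.

The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $p$ or $\kappa$ indicates dependence on that parameter.

### B. Assumptions

**Assumption 1.** $\mathcal G$ is strongly connected. Equivalently, it contains a spanning tree directed away from some root $r$ and a spanning tree directed toward $r$.

**Assumption 2.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient, and $F(x_0)-\inf F\le\Delta$.

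**Assumption 3.** The samples $\xi$ are independent across agents and queries. For some $p\in(1,2]$ and $\sigma>0$, and all $i$ and $x$,

$$\mathbb E\,g_i(x;\xi)=\nabla f_i(x),\qquad \mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^p\le\sigma^p .$$

**Remark 1.** The setting of [1] is the case $p=2$, with $\mathcal G$ the union of its pull and push graphs. Theorem 1 holds for any pair of trees with a common root, so it needs no links beyond those assumed in [1].

### C. Performance Measures

Lower bounds are stated for *zero-respecting* algorithms, as in [13], [14], [15]. Such an algorithm may be randomized and starts from $x_0=0$. An agent *knows* a coordinate once it is nonzero in one of its stochastic gradients, or one round after an in-neighbor knows it. Query points are supported on the coordinates known to the querying agent. The output $\hat x$ is supported on the coordinates known to at least one agent.

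Let $\mathcal E(T)$ be the infimum, over these algorithms, of the worst-case value of $\mathbb E\|\nabla F(\hat x)\|^2$ after $T$ rounds on $\mathcal G$. The worst case is over all dimensions and all instances satisfying Assumptions 2 and 3. Let $T_\epsilon$ be the least $T$ with $\mathcal E(T)\le\epsilon^2$. Put

$$\gamma=2-\frac2p,\qquad \mathcal E_c(T)=\sigma^2\Big(\frac{L\Delta}{\sigma^2nT}\Big)^{\frac{\gamma}{1+\gamma}},\qquad b=\frac1n\Big(\frac{\sigma}{\epsilon}\Big)^{\frac p{p-1}} .$$

Here $\mathcal E_c$ is the optimal centralized rate. It corresponds to the bound $T_\epsilon\ge c_p\,bL\Delta/\epsilon^2$, valid for small $\epsilon$ even with free communication [20], [21], [22]. For $p=2$ it is $\sigma\sqrt{L\Delta/(nT)}$.

Fix a constant $\kappa\ge10^4$. The *optimal transient time* $T_{\rm tr}$ is the least $T_0\ge1$ such that $\mathcal E(T)\le\kappa\,\mathcal E_c(T)$ for all $T\ge T_0$.

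## III. Algorithm and Convergence Analysis

### A. The LA-SMTPP Algorithm

Fix the two trees. Let $d_i^R$ be the depth of agent $i$ in the outward tree and $d_i^C$ its depth in the inward tree. Put $d_i=d_i^R+d_i^C$, and let $\tau_i$ be the least number in $\{1,2,4,\dots\}$ with $\tau_i\ge d_i$.

Set $R_{ij}=1$ if $j$ is the parent of $i$ in the outward tree, and $C_{ij}=1$ if $i$ is the parent of $j$ in the inward tree. Set $R_{rr}=C_{rr}=1$ and all other entries to zero. Then $\mathbf R$ is row-stochastic and $\mathbf C$ is column-stochastic.

We write $x_k$ for the iterate of the root in round $k$, and define the extrapolation

$$\hat x^{\tau}_k=2x_{k-\tau}-x_{k-2\tau}.$$

A *robust sample* $\tilde g_i(x)$ uses three fresh stochastic gradients $g^1,g^2,g^3$ at $x$. With $g^\circ$ the midpoint of the closest pair among them,

$$\tilde g_i(x)=g^\circ+\operatorname{clip}_B(g^1-g^\circ),\qquad \operatorname{clip}_B(y)=y\min\{1,B/\|y\|\}.$$

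> **Algorithm 1 (LA-SMTPP).**
>
> **Require:** $x_0$, step size $\eta$, momentum coefficient $\lambda\in(0,1]$, and $B=5\sigma(n/\lambda)^{1/p}$.
>
> **Initialization:** before the first round, all models equal $x_0$, and all momenta and trackers are zero.
>
> **For** $k=-\max_id_i^C,\dots,K-1$, each agent $i$ sets $t=k+d_i^C$ and $\tau=\tau_i$, and computes
>
> $$x_{i,k}=\sum_jR_{ij}x_{j,k-1}-\frac\eta n\mathbf 1_{\{i=r\}}v_{r,k-1},\tag{2}$$
>
> $$g_{i,k}=\mathbf 1_{\{t\ge0\}}\big[\tilde g_i(\hat x^\tau_t)+\tilde g_i(x_{t-\tau})-\tilde g_i(\hat x^\tau_{t-\tau})\big],\tag{3}$$
>
> $$m_{i,k}=(1-\lambda)m_{i,k-1}+\lambda g_{i,k},\qquad v_{i,k}=\sum_jC_{ij}v_{j,k-1}+m_{i,k}-m_{i,k-1}.\tag{4}$$
>
> **Output:** one of $x_0,\dots,x_{K-1}$, chosen uniformly.

**1) Pull, Eq. (2).** The root takes the step and the other agents relay it, so $x_{i,k}=x_{k-d_i^R}$. Since $t-\tau\le k-d_i^R$, agent $i$ has already received every iterate used in (3). It stores $\mathcal O(\tau_i)$ past iterates.

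**2) Look-ahead, Eq. (3).** A gradient computed in round $k$ reaches the root in round $t$. The agent therefore queries a prediction of $x_t$. It also adds the error that the same prediction rule made $\tau$ rounds earlier.

**3) Push, Eq. (4).** These are the momentum and tracking updates of SMTPP. Each tree edge carries one vector per round.

The algorithm is zero-respecting.

### B. Preliminary Lemmas

Let $2^M=\max_i\tau_i$. *Shell* $j$ consists of the agents with $\tau_i=2^j$. Let $q_j$ be the fraction of agents in it, and put $w_j=2^jq_j$ and $W=\max_jw_j$.

**Definition 1 (Effective Delay).** An integer interval $I=[s,e]\subseteq[0,M]$ has *mass* $\|w_I\|=(\sum_{j\in I}w_j^2)^{1/2}$ and *cost* $\mu(I)=4^{s-e}$. The effective delay of the pair of trees is

$$\Lambda=\max\Big\{\omega:\ \sum_{I:\ \|w_I\|\ge\omega}\mu(I)\ge1\Big\}.$$

We write $\Lambda_r$ for its value on shortest-path trees rooted at $r$, and $\Lambda_*=\min_r\Lambda_r$.

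To compute $\Lambda$, sort the intervals by decreasing mass and add their costs until the sum reaches one. By maximality,

$$\sum_{I:\ \|w_I\|>\Lambda}\mu(I)<1.\tag{5}$$

**Lemma 1 (Size of the Effective Delay).**

$$\frac12\le W\le\Lambda\le\min\Big\{\frac1n\sum_i\tau_i,\ \ W\sqrt{2+\log_4(M+1)}\Big\}.$$

For shortest-path trees, $\Lambda\le2^M\le4D$.

*Proof.* We have $1=\sum_j2^{-j}w_j\le2W$. Singletons have cost one, so $\Lambda\ge W$. No mass exceeds $\sum_jw_j=\frac1n\sum_i\tau_i\le 2^M$. An interval of mass at least $\Lambda$ has at least $\Lambda^2/W^2$ elements, so $1\le(M+1)\frac43\,4^{1-\Lambda^2/W^2}$. Finally, shortest-path trees have $d_i\le2D$. ∎

**Lemma 2 (Root Dynamics).** Let $\bar m_k=v_{r,k}/n$ and $\bar g_k=\frac1n\sum_ig_{i,k-d_i^C}$. Then $\bar m_k=0$ for $k<0$ and $x_k=x_0$ for $k\le0$. For $k\ge0$,

$$\bar m_k=(1-\lambda)\bar m_{k-1}+\lambda\bar g_k,\qquad x_{k+1}=x_k-\eta\bar m_k .$$

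*Proof.* The entry $(\mathbf C^s)_{ri}$ is one if $s\ge d_i^C$ and zero otherwise. Unrolling (4) therefore gives $v_{r,k}=\sum_im_{i,k-d_i^C}$. The claims follow from (2)–(4). ∎

**Lemma 3 (Robust Sample).** If $B\ge5\sigma$, then for every $x$,

$$\|\mathbb E\tilde g_i(x)-\nabla f_i(x)\|\le(5\sigma)^pB^{1-p},\qquad \mathbb E\|\tilde g_i(x)-\nabla f_i(x)\|^2\le3(5\sigma)^pB^{2-p}.$$

*Proof.* See Appendix A.

The noiseless counterpart of $\bar g_k$ is

$$G_k=\frac1n\sum_i\big[\nabla f_i(\hat x_k^{\tau_i})+\nabla f_i(x_{k-\tau_i})-\nabla f_i(\hat x^{\tau_i}_{k-\tau_i})\big].$$

The next lemma is the central estimate of the upper bound.

**Lemma 4 (Look-Ahead Error).** For every sequence $(x_k)$ that is constant for $k\le0$,

$$\sum_{k=0}^{K-1}\|\nabla F(x_k)-G_k\|^2\le(32\Lambda L)^2\sum_{k=1}^{K-1}\|x_k-x_{k-1}\|^2 .$$

*Proof.* See Appendix B.

**Remark 2.** With plain stale gradients, the errors of the shells add up, which gives the factor $\sum_jw_j$. After extrapolation, shell $j$ responds mainly to motion at frequency $2^{-j}$. The correction term then removes the lower frequencies from its error. Only nearby shells can still reinforce one another, and $\Lambda$ measures by how much.

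### C. Stability of the Error System

**Lemma 5 (Pathwise Stability).** Suppose that

$$\eta L\le\min\Big\{\frac\lambda4,\ \frac1{128\Lambda}\Big\}.\tag{6}$$

Let $N_k=\lambda\sum_{t=0}^k(1-\lambda)^{k-t}(\bar g_t-G_t)$. Then, for every realization of the samples,

$$\sum_{k=0}^{K-1}\|\nabla F(x_k)\|^2\le\frac{4\Delta}\eta+3\sum_{k=0}^{K-1}\|N_k\|^2 .$$

*Proof.* See Appendix C.

### D. Convergence Analysis

**Theorem 1 (Non-convex Convergence Rate).** Under Assumptions 1–3 and condition (6), Algorithm 1 satisfies

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{4\Delta}{\eta K}+2700\,\sigma^2\Big(\frac\lambda n\Big)^{2-2/p}.$$

If $p=2$, each robust sample may be replaced by a single stochastic gradient. The last term then becomes $9\lambda\sigma^2/n$.

**Corollary 1.** Take $\lambda=\min\{1,(n^\gamma L\Delta/(\sigma^2K))^{1/(1+\gamma)}\}$ and equality in (6). Then

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k)\|^2\le2716\,\mathcal E_c(K)+544\,\frac{\Lambda L\Delta}K .\tag{7}$$

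With the best root and shortest-path trees, this gives

$$T_\epsilon\le C_p(b+\Lambda_*)\frac{L\Delta}{\epsilon^2}+D+1.\tag{8}$$

*Proof.* See Appendix D for both statements.

**Remark 3.** Take $p=2$ and $\lambda=4\eta L$. For every $\eta\le1/(128\Lambda L)$, Theorem 1 gives

$$\frac{4\Delta}{\eta K}+\frac{36\,\eta L\sigma^2}{n}.$$

This is (1) without the term $n\lambda^2\sigma^2$. The network affects only the admissible step size.

We turn to optimality. Let $\alpha$ be the largest fraction of agents in a round-trip ball of radius $\Lambda_*/16$:

$$\alpha=\frac1n\max_r\big|\{i:\ \operatorname{dist}(r,i)+\operatorname{dist}(i,r)\le\Lambda_*/16\}\big| .$$

The next two lemmas are useful for large and small $\alpha$, respectively.

**Lemma 6 (Multiscale Lower Bound).** Even with exact gradients,

$$T_\epsilon\ge c\,\alpha\Lambda_*\frac{L\Delta}{\epsilon^2}-CD .$$

*Proof.* See Appendix E.

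**Lemma 7 (Dispersed Networks).** If $b\le\Lambda_*$, then even with identical local losses,

$$T_\epsilon\ge c_p\min\Big\{\sqrt{b\Lambda_*},\ \frac b\alpha\Big\}\frac{L\Delta}{\epsilon^2}-CD .$$

*Proof.* See Appendix F.

**Theorem 2 (Exact Transient Time).** Let $\mathcal G$ be any strongly connected digraph and let $p\in(1,2]$. If $b\le\Lambda_*$, then

$$T_\epsilon\ge c_p\big(\sqrt{b\Lambda_*}+\alpha\Lambda_*\big)\frac{L\Delta}{\epsilon^2}-CD.\tag{9}$$

Moreover, with

$$T_*=n^{2-2/p}\,\Lambda_*^{3-2/p}\,\frac{L\Delta}{\sigma^2},$$

the optimal transient time satisfies

$$c_{p,\kappa}\,T_*-D\ \le\ T_{\rm tr}\ \le\ \lceil\max\{T_*,2D\}\rceil .$$

Hence $T_{\rm tr}+D=\Theta(T_*+D)$, with constants depending only on $p$ and $\kappa$. Algorithm 1 attains the upper bound.

*Proof.* See Appendix G.

**Remark 4.** When $\alpha$ is bounded below, (8), Lemma 6 and the centralized lower bound also determine the round complexity for small $\epsilon$. It is $\Theta((b+\Lambda_*)L\Delta/\epsilon^2)$, up to an additive $\mathcal O(D)$. For small $\alpha$, we determine when linear speedup begins, but not the exact rate before that time.

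## IV. Network Examples

We evaluate the bounds analytically, taking $L\Delta=\sigma^2$.

| Network | $D$ | $\Lambda_*$ | $T_*$ for $p=2$ | $T_*$ for general $p$ |
|---|---|---|---|---|
| Directed ring | $n$ | $n$ | $n^3$ | $n^{5-4/p}$ |
| Square grid | $\sqrt n$ | $\sqrt n$ | $n^2$ | $n^{7/2-3/p}$ |
| Exponential graph | $\log n$ | $\log n$ | $n\log^2n$ | $n^{2-2/p}(\log n)^{3-2/p}$ |
| Multiscale tree | $\sqrt n$ | $\sqrt{\log\log n}$ | $n\log\log n$ | $n^{2-2/p}(\log\log n)^{3/2-1/p}$ |

All entries are exact orders. In the first three rows, a constant fraction of the agents lies at round-trip distance $\Theta(D)$ from any root. Lemma 1 then gives $\Lambda_*=\Theta(D)$.

The *multiscale tree* has two-way links. Take a path with nodes $0,1,\dots,3\cdot2^J$. For $j=0,\dots,J$, attach $4^J2^{-j}$ leaves to node $3\cdot2^j$. For large $J$ we have $4^J\le n\le3\cdot4^J$.

**Corollary 2.** The multiscale tree has $\Lambda_*=\Theta(\sqrt{\log\log n})$. For $p=2$ and $L\Delta=\sigma^2$, its optimal transient time is $\Theta(n\log\log n)$.

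*Proof.* From node $0$, the fraction of agents at round-trip distance above $t$ is at most $C/t$. Thus $W\le C$ for this root, and Lemma 1 gives $\Lambda_*\le C\sqrt{\log J}$.

Now take any root $r$, with $J$ large. If $\operatorname{dist}(r,0)>J$, the leaves of node $3$ lie in one shell, at distance at least $J-4$. They make up at least a third of the agents, so $\Lambda_r\ge cJ$.

Otherwise, for $J/2\le j\le J$, the leaves of node $3\cdot2^j$ lie in shell $j+3$, so $w_{j+3}\ge1$. Let $l=\lfloor\log_4(J/4)\rfloor$. This range of shells contains at least $J/4$ intervals with $e-s=l$. Their total cost is at least one, so $\Lambda_r\ge\sqrt{l+1}$. The transient time follows from Theorem 2. ∎

On this tree the diameter bound of [13], [14] gives $\mathcal O(n^2)$. In the other direction, any two sets of $qn$ agents are within distance $\mathcal O(1/q)$. Splitting a zero-chain between them therefore gives a lower bound of order at most $L\Delta/\epsilon^2$, which misses the factor $\sqrt{\log\log n}$.

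## V. Conclusion

With tree weights, look-ahead gradients and robust samples, momentum tracking Push-Pull reaches the centralized rate after the shortest possible transient time, on every digraph and for every $p\in(1,2]$. The method requires each agent to know its two tree depths and to store past iterates. The lower bounds are proved for zero-respecting algorithms. Natural next steps are to reduce the memory and to extend the multiscale instance to arbitrary randomized algorithms.

## Appendix

Symbols introduced inside a proof are local to that proof.

### A. Proof of Lemma 3 (Robust Sample)

Let $e_l=\|g^l-\nabla f_i(x)\|$, and let $e_*$ be the median of $e_1,e_2,e_3$. Two of the samples lie within $e_*$ of $\nabla f_i(x)$. The closest pair therefore has length at most $2e_*$, and it contains one of these two samples. Hence $\|g^\circ-\nabla f_i(x)\|\le2e_*$.

We have $e_*^2\le e_1e_2+e_1e_3+e_2e_3$ and $\mathbb Ee_l\le\sigma$. Independence gives

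$$\mathbb E\|g^\circ-\nabla f_i(x)\|^2\le12\sigma^2 .$$

By Minkowski's inequality, $Y=\|g^1-g^\circ\|$ satisfies $(\mathbb EY^p)^{1/p}\le(1+\sqrt{12})\sigma\le5\sigma$. Moreover,

$$\|\tilde g_i-g^1\|=(Y-B)_+\le Y^pB^{1-p},\qquad \|\tilde g_i-g^\circ\|^2=\min\{Y,B\}^2\le Y^pB^{2-p}.$$

The first inequality bounds the bias, since $g^1$ is unbiased. The second bounds the mean-square error by $24\sigma^2+2(5\sigma)^pB^{2-p}$. This is at most $3(5\sigma)^pB^{2-p}$ when $B\ge5\sigma$. ∎

### B. Proof of Lemma 4 (Look-Ahead Error)

Set $x_k=x_{K-1}$ for $k\ge K$, which changes neither side. Norms of sequences are $\ell_2(\mathbb Z)$ norms, and $Z$ is the shift $(Zx)_k=x_{k-1}$. Let $S=\|(1-Z)x\|$. The claim is trivial if $S=0$, so assume $S>0$.

Define the finitely supported sequences

$$Y_k^j=\frac1n\sum_{i:\ \tau_i=2^j}\big[\nabla f_i(x_k)-\nabla f_i(\hat x_k^{2^j})\big].$$

The error $E_k=\nabla F(x_k)-G_k$ satisfies $E=\sum_j(1-Z^{2^j})Y^j$.

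**Step 1. Two bounds on $Y^j$.** At frequency $\omega$, the Fourier multiplier of $1-Z$ has modulus $\nu=2|\sin(\omega/2)|$. That of $1-Z^\tau$ has modulus at most $\min\{2,\tau\nu\}$.

Since $x-\hat x^\tau=(1-Z^\tau)^2x$, the sequence $(x-\hat x^\tau)/\tau$ is obtained from $(1-Z)x$ by a multiplier of modulus at most $\min\{\tau\nu,4/(\tau\nu)\}$. Summing two geometric series gives

$$\sum_j\min\{2^j\nu,\ 4/(2^j\nu)\}^2\le\frac{32}3<16 .$$

Smoothness gives $\|Y^j\|\le Lw_j2^{-j}\|x-\hat x^{2^j}\|$. We also have $\|(1-Z)\hat x^\tau\|\le3S$. By Parseval's identity and smoothness,

$$\sum_{j:\ w_j>0}\frac{\|Y^j\|^2}{(4LSw_j)^2}\le1,\qquad \|(1-Z)Y^j\|\le4Lq_jS.\tag{10}$$

**Step 2. Frequency bands.** For $s\ge0$, let $\|\cdot\|_s$ be the norm of the component in the band $2^{-s}<\nu\le2^{1-s}$. Then $\|\cdot\|^2=\sum_s\|\cdot\|_s^2$.

Put $a_{sj}=\|Y^j\|_s/(4LSw_j)$, with $a_{sj}=0$ if $w_j=0$, and put $a_s^2=\sum_ja_{sj}^2$. By (10),

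$$\sum_sa_s^2\le1,\qquad a_{sj}\le2^{s-j}.$$

The bound on the multiplier of $1-Z^{2^j}$ gives

$$\|E\|_s\le8LS\sum_j\min\{1,2^{j-s}\}\,w_ja_{sj}.$$

**Step 3. Summation.** Let $e(s)$ be the least $e$ with $\|w_{[s,e]}\|>\Lambda$, or $\infty$ if there is none. Split the last sum into three parts.

- The terms $j<s$ contribute at most $Wa_s$, by Cauchy–Schwarz.
- The terms $s\le j<e(s)$ contribute at most $\Lambda a_s$, again by Cauchy–Schwarz.
- The terms $j\ge e(s)$ contribute at most $2W2^{s-e(s)}$.

Since $W\le\Lambda$, we obtain $\|E\|_s\le16\Lambda LS\,(a_s+2^{s-e(s)})$. By (5), $\sum_s4^{s-e(s)}<1$. Hence $\|E\|\le32\Lambda LS$. ∎

### C. Proof of Lemma 5 (Pathwise Stability)

Let $u_k=\bar m_k-\nabla F(x_k)$. Then $\|u_{-1}\|^2=\|\nabla F(x_0)\|^2\le2L\Delta$. By Lemma 2,

$$u_k=(1-\lambda)\big[u_{k-1}+\nabla F(x_{k-1})-\nabla F(x_k)\big]+\lambda\big[G_k-\nabla F(x_k)\big]+\lambda\big[\bar g_k-G_k\big].$$

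Unroll this recursion and take $\ell_2$ norms over $0\le k<K$. The kernel $(1-\lambda)^k$ has sum $1/\lambda$. Young's convolution inequality and Lemma 4 give

$$\|u\|\le\sqrt{2L\Delta/\lambda}+\Big(\frac1\lambda+32\Lambda\Big)\eta L\|\bar m\|+\|N\| .$$

By (6), the coefficient of $\|\bar m\|$ is at most $1/2$. Therefore

$$\|u\|^2\le\frac{6L\Delta}\lambda+\frac34\|\bar m\|^2+3\|N\|^2 .$$

Smoothness and $\eta L\le1/4$ give

$$F(x_{k+1})\le F(x_k)-\frac\eta2\Big(\|\nabla F(x_k)\|^2+\frac34\|\bar m_k\|^2-\|u_k\|^2\Big).$$

Sum over $k$. The terms in $\bar m$ cancel, and $2\Delta/\eta+6L\Delta/\lambda\le4\Delta/\eta$ by (6). ∎

### D. Proof of Theorem 1 and Corollary 1

Index the samples in (3) by their arrival time $t$. Let $\mathcal F_k$ be generated by those with $t\le k$. By Lemma 2, the query points in $\bar g_k$ are $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, its $3n$ robust samples are independent.

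Write $\bar g_k-G_k=\beta_k+\zeta_k$, where $\beta_k$ is the conditional mean and $\zeta_k$ is a martingale difference. Put $\varepsilon_0=5\sigma(\lambda/n)^{1-1/p}$. Lemma 3 and the choice of $B$ give

$$\|\beta_k\|\le3\varepsilon_0,\qquad \mathbb E\|\zeta_k\|^2\le\frac9n(5\sigma)^pB^{2-p}=\frac{9\varepsilon_0^2}\lambda .$$

The weights defining $N_k$ sum to at most $1$, and their squares sum to at most $\lambda$. Hence

$$\mathbb E\|N_k\|^2\le(3\varepsilon_0+3\varepsilon_0)^2=900\,\sigma^2(\lambda/n)^\gamma .$$

For $p=2$ with plain samples, $\beta_k=0$ and $\mathbb E\|N_k\|^2\le3\lambda\sigma^2/n$. Lemma 5 now proves Theorem 1.

With equality in (6), the bound of Theorem 1 is at most

$$\frac{16L\Delta}{\lambda K}+\frac{512\Lambda L\Delta}K+2700\,\sigma^2(\lambda/n)^\gamma .$$

The chosen $\lambda$ satisfies $\sigma^2(\lambda/n)^\gamma\le\mathcal E_c(K)$ and $L\Delta/(\lambda K)\le\mathcal E_c(K)+L\Delta/K$. Since $\Lambda\ge1/2$, this proves (7).

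On shortest-path trees the algorithm uses at most $K+D$ rounds. Choosing $K$ so that each term of (7) is at most $\epsilon^2/2$ gives (8). ∎

### E. Proof of Lemma 6 (Multiscale Lower Bound)

The instance is a sequence of gates held by a central group of agents. Each gate needs a key coordinate that only distant agents can reveal. They reveal it only after learning, at their own scale, where the gate lies on a fixed curve. Several shells push on each key together, which keeps the gradient large while every local loss stays smooth.

We use the following published result here and in Appendix F. Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$.

**Zero-chain ([19]; [20, Lemma 2]).** For each $N\ge1$ there is $\Phi_N:\mathbb R^N\to\mathbb R$, with $152$-Lipschitz gradient, such that:

- $\Phi_N(0)-\inf\Phi_N\le12N$ and $\|\nabla\Phi_N\|_\infty\le23$;
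- $\operatorname{prog}(\nabla\Phi_N(x))\le\operatorname{prog}(x)+1$;
- $\|\nabla\Phi_N(x)\|>1$ whenever $x_N=0$.

Consequently,

$$f(x)=\frac{608\epsilon^2}L\,\Phi_N\Big(\frac{Lx}{304\epsilon}\Big),\qquad N=\Big\lfloor\frac{L\Delta}{7296\,\epsilon^2}\Big\rfloor,\tag{11}$$

satisfies Assumption 2, and $\|\nabla f(x)\|>2\epsilon$ whenever $x_N=0$.

Let $r$ attain the maximum in the definition of $\alpha$. Call the $\alpha n$ agents of its ball the *core*. Use the shells of the shortest-path trees at $r$, and write $\Lambda=\Lambda_r\ge\Lambda_*$.

If $\Lambda<2$, give (11) to every agent. At most one new coordinate is found per round, which proves the lemma. So assume $\Lambda\ge2$. Let $\bar\Lambda=2^{j_0}\in(\Lambda/2,\Lambda]$ and $\ell_j=2^j/\bar\Lambda$.

**Step 1. Choice of amplitudes.** Call an interval *heavy* if its mass is at least $\Lambda$. The heavy intervals have total cost at least one. Each contains an inclusion-minimal heavy interval, and the intervals containing a given $I$ have total cost at most $(4/3)^2\mu(I)$. So the minimal heavy intervals have total cost at least $9/16$.

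Every cost is either $1$ or at most $1/4$. We can therefore select minimal heavy intervals with total cost in $[1/2,1]$. By minimality, they have distinct left endpoints and distinct right endpoints, and each satisfies

$$\Lambda^2\le\|w_I\|^2\le\Lambda^2+W^2\le2\Lambda^2 .$$

For a selected $I=[s,e]$, put $A_s=2^{s-e}\|w_I\|/\bar\Lambda$. Then $1/2\le\sum_sA_s^2\le8$. Also $A_s\le2^s/\bar\Lambda$, because $\|w_I\|\le2^e$. Discard the intervals with $s<j_0$. This removes at most $1/3$ from the sum.

For each remaining interval $I=[s,e]$ and each $j\in I$, define

$$\beta_{sj}=\ell_j\,2^{s-e}\frac{w_j}{\|w_I\|}.$$

Set all other $\beta_{sj}$ to zero, and put $\rho_j^2=\sum_s\beta_{sj}^2$. Then

$$\sum_j\frac{\rho_j^2}{\ell_j^2}\le1,\qquad \sum_s\frac{\beta_{sj}^2}{\ell_s^2}\le\frac43,\qquad \sum_jq_j\beta_{sj}=A_s,\qquad \frac16\le\sum_sA_s^2\le8.\tag{12}$$

The first sum equals the total cost of the remaining intervals. The second bound holds because $\beta_{sj}/\ell_s\le2^{j-e}$ and the right endpoints are distinct.

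From now on, $s$ ranges over the remaining left endpoints and $j$ over the shells with $\rho_j>0$. All the corresponding $\ell_s$ and $\ell_j$ are positive integers.

**Step 2. Losses of the distant agents.** Fix three smooth functions with bounded derivatives:

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.
- $\psi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\phi$ is bounded, nonnegative and nondecreasing, with $\phi'=1$ on $[-1,2]$.

Let $N\ge1$, and let the index $a$ range over $\{0,\dots,N\}$. The variables are the *stages* $z\in\mathbb R^N$, the *position* $y=(u,(y_{ja}))$ with $u\in\mathbb R$, and the *keys* $v=(v_{sa})$.

Put $\chi_{ja}(u)=\chi(u/\ell_j-a)$. For given $j$ and $u$, this function and its derivatives vanish for all but at most two values of $a$. Define the curve

$$\Gamma(t)=\big(t,\ (\rho_j\chi_{ja}(t))_{j,a}\big).$$

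By (12), $\|\Gamma'\|\le C_0$ for an absolute constant $C_0$. Also $\|\Gamma(0)\|\le C\ell_M\le CD/\bar\Lambda$.

Define $h_j(y,v)=X_j(y)\,Y_j(u,v)$, where

$$X_j=\sum_a\chi_{ja}(u)\,\psi\Big(\frac{y_{ja}}{\rho_j}\Big),\qquad Y_j=\sum_{s:\ \beta_{sj}>0}\ \sum_a\chi_{sa}(u)\,\beta_{sj}^2\sin\Big(\frac{v_{sa}}{\beta_{sj}}\Big).$$

We have $0\le X_j\le2$. Since $\rho_j\le\ell_j$, we also have $\|\nabla^lX_j\|\le C\rho_j^{-l}$ for $l=1,2$. By (12) and Cauchy–Schwarz,

$$|Y_j|\le2\rho_j^2,\qquad \|\nabla_vY_j\|\le\sqrt2\rho_j,\qquad |\partial_uY_j|\le C\sum_s\frac{\beta_{sj}^2}{\ell_s}\le C\rho_j,$$

$$\|\nabla_v^2Y_j\|\le1,\qquad |\partial_u^2Y_j|+\|\partial_u\nabla_vY_j\|^2\le C\sum_s\frac{\beta_{sj}^2}{\ell_s^2}\le C .$$

By the product rule, $h_j$ is a bounded function with $\|\nabla^2h_j\|\le C$.

Let $H=\sum_jq_jh_j$ and $Q=\frac12\|v\|^2+H$. Then $\nabla Q$ is $C_1$-Lipschitz for an absolute constant $C_1$, and

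$$\frac{\partial H}{\partial v_{sa}}=\chi_{sa}(u)\sum_{j:\ \beta_{sj}>0}q_j\beta_{sj}X_j\cos\Big(\frac{v_{sa}}{\beta_{sj}}\Big).$$

Using (12) and $H(y,0)=0$, we obtain

$$\|\nabla_vH\|\le8,\qquad Q\ge-32,\qquad \|\nabla_yH\|\le C\|v\|.\tag{13}$$

The keys of stage $k$ are $S_k=\{(s,a):|k/\ell_s-a|<1\}$. Let $0\le k\le N$, and suppose that $y=\Gamma(k)$ and $v_{S_k}=0$. Taking $a$ nearest to $k/\ell_j$ shows that $X_j\ge1$. For $a$ nearest to $k/\ell_s$, it follows that $\partial Q/\partial v_{sa}\ge A_s$. By (12),

$$\|\nabla_vQ(\Gamma(k),v)\|\ge\frac13\qquad\text{whenever }v_{S_k}=0.\tag{14}$$

**Step 3. Loss of the core.** Set $z_0=3$, $\zeta=1/(6C_1)$, and $P_k(y)=\sqrt{1+\|y-\Gamma(k)\|^2}$. Define

$$\mathrm{Lock}=\sum_{k=1}^N\Big[\max\{0,-z_k\}^2-\psi(z_k)\phi(z_k)-\psi(z_k)\phi(z_{k-1})\Big],$$

$$\mathrm{Guide}=P_0(y)+\sum_{k=1}^N\psi(z_k-1)\big(P_k(y)-P_{k-1}(y)-C_0\big),$$

$$\mathrm{Gate}=-\sum_{k=0}^{N-1}\psi(z_k)\,\chi(u-k)\,\psi\big(\|v_{S_k}\|^2/\zeta^2\big)\,\phi(z_{k+1}).$$

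For a small absolute constant $\delta\in(0,1)$, fixed in Step 4, put

$$F=\mathrm{Lock}+\mathrm{Guide}+\delta Q+\delta^2\,\mathrm{Gate}.$$

Lock has a $C$-Lipschitz gradient because it couples only consecutive coordinates. At most two terms of Gate are active at any point, so its first and second derivatives are bounded by $C$.

For Guide, the function $P(y)=\sqrt{1+\|y\|^2}$ satisfies $\|\nabla^lP\|\le CP^{1-l}$ for $l=1,2,3$. For $t\in[k-1,k]$ we have $P(y-\Gamma(t))\ge c(1+|u-k|)$. Integrating along $\Gamma$ gives $|P_k-P_{k-1}|\le C_0$ and

$$\|\nabla^l(P_k-P_{k-1})\|\le C(1+|u-k|)^{-l},\qquad l=1,2 .$$

Since $\sum_k(1+|u-k|)^{-2}\le C$, the $zy$ and $yy$ blocks of the Hessian of Guide have norm at most $C$. Its $zz$ block is diagonal with bounded entries.

Give $(F-\delta H)/\alpha$ to each core agent, $\delta h_j$ to each agent of shell $j$, and zero to all others. These groups are disjoint: core agents have $d_i<\bar\Lambda/8$, while the shells used have $d_i>\bar\Lambda/2$.

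The local losses average to $F$. They are bounded below and have $(C_2/\alpha)$-Lipschitz gradients, for an absolute constant $C_2$. Since $F(0)=P_0(0)$ and $F\ge-CN$,

$$F(0)-\inf F\le C(N+D/\bar\Lambda).\tag{15}$$

**Step 4. If $z_N=0$, then $\|\nabla F\|\ge\delta^2$.** Suppose instead that $z_N=0$ and $\|\nabla F\|<\delta^2$. Every summand of $F$ is nonincreasing in every $z_k$. So no summand can have a $z_k$-derivative of $-\delta^2$ or less.

Apply this to the three kinds of terms in Lock. The first gives $z_k>-1$ for all $k$. The other two show that $z_k\ge1$ implies both $z_k>2$ and $z_{k-1}>2$. Hence, for some $k\in\{0,\dots,N-1\}$,

$$z_1,\dots,z_k>2,\qquad z_{k+1},\dots,z_N\in(-1,1).$$

At this $z$, Guide telescopes to $P_k(y)-kC_0$.

The constants below do not depend on $\delta$. The $v$-component of $\nabla F$ gives $\|\nabla_vQ\|\le C\delta$, so $\|v\|\le C$ by (13). The $y$-component and (13) then give $\|\nabla P_k(y)\|\le C\delta$. For small $\delta$, this implies $\|y-\Gamma(k)\|\le C\delta$.

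Now move $y$ to $\Gamma(k)$ and set $v_{S_k}$ to zero. By (14) and the Lipschitz bound on $\nabla Q$,

$$\frac13\le C\delta+C_1\big(C\delta+\|v_{S_k}\|\big).$$

Fix $\delta$ so small that these estimates force $\|v_{S_k}\|\ge\zeta$ and $|u-k|\le1/2$. The $k$-th term of $\delta^2\,\mathrm{Gate}$ then has $z_{k+1}$-derivative $-\delta^2$, a contradiction.

**Step 5. Reaching $z_N$ takes at least $\bar\Lambda N/16$ rounds.** A query *reveals* a coordinate if that coordinate is zero at the query point and nonzero in the gradient. Since $\psi(0)=\psi'(0)=0$, the definitions give three rules.

- (a) Only core agents reveal stages. At a point with $z_l=0$ for all $l>k$, revealing $z_{k+1}$ requires $z_k\ne0$ and $v_{S_k}\ne0$.
- (b) Only agents of a shell $j\ge s$ reveal $v_{sa}$. The query must have $\chi_{sa}(u)\ne0$ and, for some $a'$, both $\chi_{ja'}(u)\ne0$ and $y_{ja'}\ne0$.
- (c) Only core agents reveal $y_{ja'}$. The query must have $z_{k'}\ne0$ for some $k'\ge0$ such that $\chi_{ja'}(k')\ne0$ or $\chi_{ja'}(k'-1)\ne0$. In particular, $k'>(a'-1)\ell_j$.

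Let $t_k$ be the first round in which some $z_l$ with $l\ge k$ is known, and set $t_0=0$. Suppose $t_{k+1}$ is finite.

By (a), in round $t_{k+1}$ a core agent $i_3$ uses a key $v_{sa}$ with $(s,a)\in S_k$. By (b), this key reached $i_3$ from an agent $i_2$ of some shell $j\ge s$, whose query used a coordinate $y_{ja'}$. By (c), that coordinate reached $i_2$ from a core agent $i_1$, which revealed it no earlier than round $t_{k'}$. This happened before round $t_{k+1}$, so $k'\le k$.

Let $u$ be the value in the query of $i_2$. Then $|u-k|<2\ell_s\le2\ell_j$, and so

$$k'>(a'-1)\ell_j>u-2\ell_j>k-4\ell_j .$$

Since $k$, $k'$ and $\ell_j$ are integers, $k+1-k'\le4\ell_j$. By the triangle inequality,

$$\operatorname{dist}(i_1,i_2)+\operatorname{dist}(i_2,i_3)\ge d_{i_2}-\frac{\Lambda_*}8>2^{j-1}-\frac{\bar\Lambda}4\ge\frac{\bar\Lambda\ell_j}4 .$$

Therefore $t_{k+1}\ge t_{k'}+\bar\Lambda(k+1-k')/16$. Induction gives $t_N\ge\bar\Lambda N/16$.

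**Step 6. Scaling.** Let $g=2\epsilon/\delta^2$, and replace each local loss $f$ by

$$x\mapsto\frac{C_2g^2}{\alpha L}\,f\Big(\frac{\alpha Lx}{C_2g}\Big).$$

The new losses have $L$-Lipschitz gradients. The gradient of their average has norm at least $2\epsilon$ whenever $z_N=0$. By (15), the initial gap is at most $\Delta$ for

$$N=\lfloor c\alpha L\Delta/\epsilon^2-D/\bar\Lambda\rfloor .$$

Step 5 gives $T_\epsilon\ge\bar\Lambda N/16$, which also holds trivially if $N<1$. Since $\Lambda_*/2\le\bar\Lambda\le4D$, the lemma follows. ∎

### F. Proof of Lemma 7 (Dispersed Networks)

Give every agent the function (11). If $N=0$, the claim is trivial because $\sqrt{b\Lambda_*}\le\Lambda_*\le4D$.

As in [20], [21], the oracle multiplies coordinate $\operatorname{prog}(x)+1$ of the gradient by $\xi/\theta$. Here $\xi$ is Bernoulli with mean

$$\theta=\min\{1,(92\epsilon/\sigma)^{p/(p-1)}\}.$$

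The noise vanishes if $\theta=1$. Otherwise its $p$-th moment is at most $2(46\epsilon)^p\theta^{1-p}\le\sigma^p$. Thus Assumption 3 holds, and $n\theta\le C_p/b$. Call a sample *successful* if $\xi=1$.

**Step 1. Counting possible sequences of discoverers.** Write $i\to i'$ if $\operatorname{dist}(i,i')\le\Lambda_*/32$. Write $i\sim i'$ if both $i\to i'$ and $i'\to i$. Each agent is related by $\sim$ to at most $\alpha n$ agents, including itself.

Call $(i_1,\dots,i_k)$ a *chain* if $i_l\to i_{l'}$ for all $l<l'$. We claim that

$$\#\{\text{chains of length }k\}\le\frac{n^k(1+2\alpha k)^k}{k!}.\tag{16}$$

Draw $i_1,\dots,i_k$ independently and uniformly, and let $n_l=|\{l':i_{l'}\sim i_l\}|$. Consider a reordering that is a chain. The entries before entry $l$ are all those $l'$ with $i_l\not\to i_{l'}$, together with some of the $n_l-1$ other entries related to it by $\sim$. So entry $l$ has at most $n_l$ possible positions. By exchangeability,

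$$k!\,\Pr(\text{chain})\le\mathbb E\prod_ln_l=\sum_{\pi:[k]\to[k]}\Pr\big(i_l\sim i_{\pi(l)}\text{ for all }l\big).$$

Suppose the graph of $\pi$ has $h$ components. Exposing the entries along a spanning forest bounds the corresponding probability by $\alpha^{k-h}$.

To count these maps, delete one arc from the cycle of each component. This leaves a rooted forest, for which there are at most $\binom khk^{k-h}$ choices. In a component of size $s$, the deleted arc can be restored in at most $s\le2^{s-1}$ ways. The sum is therefore at most

$$\sum_h\binom kh(2\alpha k)^{k-h}\le(1+2\alpha k)^k,$$

which proves (16).

**Step 2. Progress in one window.** Divide time into windows of $t=\lceil\Lambda_*/32\rceil\le3\Lambda_*$ rounds. An agent can exceed the largest index it has inherited only through a successful sample, and then only by one.

Suppose the largest index known in the network rises by at least $k$ during a window. Trace the new indices backward. This gives successful samples by agents $i_1,\dots,i_k$ in rounds $t_1<\dots<t_k$ of the window, with $\operatorname{dist}(i_l,i_{l+1})\le t_{l+1}-t_l$. Since $t_k-t_1<\Lambda_*/32$, these agents form a chain.

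By (16) and a union bound, this event has probability at most

$$\binom tk\frac{n^k(1+2\alpha k)^k}{k!}(9\theta)^k\le\Big(\frac{Cn\theta t\,(1+2\alpha k)}{k^2}\Big)^k .$$

The right side is at most $2^{-k}$ once $k\ge C(\sqrt{n\theta t}+\alpha n\theta t)$. Since $b\le\Lambda_*$, the expected rise in one window is at most

$$C_p\big(\sqrt{\Lambda_*/b}+\alpha\Lambda_*/b\big).$$

**Step 3. Conclusion.** For $T=T_\epsilon$, some algorithm has error at most $2\epsilon^2$. It must reach index $N$ with probability at least $1/2$. Hence

$$\frac N2\le C_p\Big(\frac{T_\epsilon}t+1\Big)\Big(\sqrt{\frac{\Lambda_*}b}+\frac{\alpha\Lambda_*}b\Big).$$

Rearrange, using $t\ge\Lambda_*/32$. The term $t$ and the rounding of $N$ cost at most $CD$. ∎

### G. Proof of Theorem 2 (Exact Transient Time)

**Step 1. Round complexity.** If $\alpha\ge\sqrt{b/\Lambda_*}$, then $\alpha\Lambda_*\ge\sqrt{b\Lambda_*}$, and Lemma 6 gives (9). Otherwise $b/\alpha\ge\sqrt{b\Lambda_*}\ge\alpha\Lambda_*$, and Lemma 7 gives (9).

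**Step 2. Upper bound on $T_{\rm tr}$.** Put $\vartheta=(T/T_*)^{1/(1+\gamma)}$. The definitions give

$$\mathcal E_c(T)=\vartheta\,\frac{\Lambda_*L\Delta}T.\tag{17}$$

Let $T\ge\max\{T_*,2D\}$, so that $\vartheta\ge1$. Run Algorithm 1 on the best shortest-path trees with $K=T-D\ge T/2$. By (7) and (17), its error is at most

$$2(2716+544)\,\mathcal E_c(T)\le\kappa\,\mathcal E_c(T).$$

**Step 3. Lower bound on $T_{\rm tr}$.** Take $T=T_{\rm tr}+D$. There is nothing to prove if $T\ge T_*$, so assume $\vartheta<1$. Put $\epsilon^2=\kappa\,\mathcal E_c(T)$. Then $T_\epsilon\le T$ and

$$b=\kappa^{-1/\gamma}\vartheta\Lambda_*\le\Lambda_* .$$

By (9) and (17),

$$(1+C)T\ge T_\epsilon+CD\ge c_p\sqrt{b\Lambda_*}\,\frac{L\Delta}{\epsilon^2}=c_p\,\kappa^{-1-1/(2\gamma)}\frac T{\sqrt\vartheta}.$$

Thus $\vartheta$ is bounded below in terms of $p$ and $\kappa$ alone, which gives $T_{\rm tr}+D\ge c_{p,\kappa}T_*$. ∎
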